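\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{The price of uniform conditional coverage for selective prediction sets under a quantile model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clinical prediction model that may abstain should be reliable for each patient it accepts, including patients unlike its training data. We study the statistical cost of this requirement. We assume that the outcome takes $K$ ordered values and that its conditional $(1-\alpha)$-quantile belongs to a known countable class. Nothing else is assumed about the noise or the covariates. Cost is the average conditional coverage error in the training population.

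Let $d_k$ be the pseudo-dimension of the pointwise maxima of $k$ members of the class. Conditional coverage at every input simultaneously has minimax cost $\min\{1,\sqrt{d_\infty/n}\}$ for every class, up to factors logarithmic in $nK$. Coverage on all but an $\epsilon$ fraction of an arbitrary known reference measure costs at most $\sqrt{d_k/n}$, up to such factors, with $k=\lceil4/\epsilon\rceil$. This second rate is optimal for binary outcomes and for linear models, and for every class $d_k$ determines the sample size needed for a small fixed cost. Finally, for linear models in $p\ge2$ covariates and $K\ge3$, adding an outlier detector to a predictor fitted without the reference measure raises the worst-case cost from about $(p/n\epsilon)^{1/2}$ to at least order $(p/n\epsilon)^{1/3}$. Our estimator is not computationally efficient.
\end{abstract}

\section{Introduction}

Suppose a hospital uses a machine learning model to bound each patient's length of stay, and refers the patient to a clinician when the model abstains. A coverage rate averaged over past admissions says little about the patient at hand. It says nothing about a kind of patient that the hospital has not seen before.

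Feng, Sondhi, Perry and Simon \cite{feng} formalized this problem through selective prediction-set (SPS) models. Their target is \emph{uniform} conditional coverage, meaning nominal coverage at every accepted input. To discourage extrapolation, they penalize the volume of the acceptance region. They also argue that the prediction and decision functions should be trained together, in preference to using a separate outlier detector. Their analysis of conditional coverage is at the population level, and they leave its finite-sample counterpart open.

Some assumption is needed, because nontrivial conditional coverage is impossible over all distributions \cite{lei,barber}. Conformal methods respond by averaging coverage over specified groups or weight functions \cite{gibbs}. Methods for covariate shift typically need a known or bounded density ratio and again control an average \cite{tibshirani,liu}. We keep the pointwise requirement and assume that the model class contains the conditional quantile. Under this assumption, sign tests give exact confidence sets \cite{chj}, so validity alone is easy. The question is how conservative a valid model must be.

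The first part of this paper answers that question for every class of quantile functions on $K$ ordered values, up to logarithmic factors. We also treat a weaker requirement in the spirit of the volume penalty: coverage may fail on an $\epsilon$ fraction of a reference measure, which need not overlap the training distribution. Both costs are governed by the complexity of pointwise maxima of members of the class. For $\epsilon>0$ our bounds match for binary outcomes and linear models. For other classes they match in the sample size needed for a small fixed cost.

The closest earlier work concerns selective classification. With noise-free labels, one abstains wherever the classifiers consistent with the data disagree \cite{elyaniv}. The size of that region is governed by the star number \cite{hy,hanneke}. With noisy labels, existing analyses multiply the radius of a confidence ball by a disagreement coefficient \cite{wiener,gelbhart}. The resulting sample sizes involve the product of two complexity measures, and we show that one suffices in our setting. Goldwasser et al.\ \cite{gkkm} introduced the model in which errors are counted under an arbitrary test distribution and abstentions under the training distribution. We adopt that asymmetry. Their main bounds concern noise-free binary labels and depend on the class only through its VC dimension.

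Our main tool comes from a different area. It is Gilmer's entropy argument for union-closed families \cite{gilmer}, which Brakensiek and Guruswami \cite{bg} used to sparsify constraint satisfaction problems.

The second part of the paper considers separate training. For linear quantile models, we show that a predictor fitted without the reference measure has a polynomially worse rate, however good the outlier detector that follows it.

Section~\ref{sec:background} introduces notation. Section~\ref{sec:estimation} states the bounds and describes the estimator. Section~\ref{sec:separate} compares joint and separate training. All proofs are in the Appendix.

\section{Background and notation}\label{sec:background}

Let $X\in\mathcal X$ have law $P_X$, and let $Y$ take values in $[K]=\{1,\dots,K\}$. The variable $Y$ may be an ordinal outcome, a rounded measurement, or a rounded nonconformity score for an outcome of any type. A distribution $P$ specifies $P_X$ and a conditional distribution function $F_x$ at \emph{every} $x$. We observe $n$ iid pairs from $P$. Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$.

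An SPS model is a function $q:\mathcal X\to[K]\cup\{\infty\}$. It reports the set $\{y:y\le q(x)\}$, and the value $\infty$ denotes abstention. The overcoverage and undercoverage of a threshold $t$ at $x$ are
\[
o_x(t)=\{F_x(t-1)-\tau\}^+,\qquad u_x(t)=\{\tau-F_x(t)\}^+ .
\]
Both vanish exactly when $t$ is a conditional $\tau$-quantile. Abstention has $o_x(\infty)=\alpha$. The \emph{coverage error} of $q$ in the training population is
\[
e(q)=\int\{o_x(q(x))+u_x(q(x))\}\,dP_X(x).
\]
This error also limits needless abstention. If we abstain whenever $q(x)$ exceeds a clinically useful value $t_0$, then for every $\gamma>0$ the abstention rate is at most $\Pr\{F_X(t_0)<\tau+\gamma\}+e(q)/\gamma$.

Let $\cH$ be a countable class of at least two measurable functions from $\mathcal X$ to $[K]$. We call $P$ \emph{well specified} if some $h^*\in\cH$ satisfies
\[
u_x(h^*(x))=0\ \text{ for every }x,\qquad o_x(h^*(x))=0\ \text{ for $P_X$-almost every }x.
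\]
So $h^*$ is a conditional quantile in the training population and a valid bound elsewhere.

A procedure receives the data and a reference probability measure $\mu$ on $\mathcal X$. For example, $\mu$ could be normalized volume or an anticipated deployment population. The procedure may be randomized, and it returns an SPS model $\hat q$. It is \emph{$(\epsilon,\delta)$-valid} if, for all $\mu$ and all well-specified $P$,
\begin{equation}\label{eq:valid}
\Pr\big[\mu\{x:F_x(\hat q(x))<\tau\}\le\epsilon\big]\ge1-\delta .
\end{equation}
The \emph{price} of this guarantee is
\[
\Pi_n(\epsilon)=\inf_{\hat q}\ \sup_{P,\mu}\ \E\,e(\hat q),
\]
where $\hat q$ ranges over $(\epsilon,1/16)$-valid procedures and $P$ over well-specified distributions.

Let $\cH_k$ consist of the pointwise maxima of between one and $k$ members of $\cH$, and let $\cH_\infty=\bigcup_k\cH_k$. We write $d_k$ for the pseudo-dimension of $\cH_k$. This is the VC dimension of the subgraphs $\{(x,y)\in\mathcal X\times[K]:y<f(x)\}$, $f\in\cH_k$. We write $d_k^\circ\le d_k$ for the VC dimension of the sets $\{x:f(x)>1\}$, $f\in\cH_k$. The two agree when $K=2$. Maxima correspond to unions of subgraphs, so the standard bound for unions \cite{blumer} gives
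\begin{equation}\label{eq:union}
d_{jk}\le 2j\log_2(3j)\,d_k,
\end{equation}
and likewise for $d_k^\circ$. Throughout, $C$ denotes a universal constant and $c>0$ a constant depending only on $\alpha$.

Two-sided intervals are obtained by treating $Y$ and $K+1-Y$ separately. A continuous outcome in $(0,1]$ is handled by rounding both the outcome and the class up to multiples of $1/K$. Rounding preserves well-specification and validity, and it does not increase $d_k$. If the conditional densities are at most $B$, it adds at most $B/K$ to the coverage error.

\section{Estimating SPS models with conditional coverage guarantees}\label{sec:estimation}

Our main result gives a valid procedure for every class with finite $d_k$.

\begin{theorem}\label{thm:upper}
Let $0\le\epsilon\le1/16$ and $0<\delta\le1/16$. Put $k=\lceil4/\epsilon\rceil$, with $k=\infty$ if $\epsilon=0$, and suppose $d_k<\infty$. There is a procedure such that, for every well-specified $P$, with probability at least $1-\delta$ and simultaneously for all inputs $\mu$,
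\[
\mu\{x:\hat q(x)<h^*(x)\}\le\epsilon
\qquad\text{and}\qquad
e(\hat q)\le C\log^{7/2}(nK/\delta)\sqrt{d_k/n}.
\]
If $\epsilon=0$, then $\hat q$ does not depend on $\mu$, and on the same event $F_x(\hat q(x))\ge1-\alpha$ at every $x\in\mathcal X$.
\end{theorem}

Taking $\delta=1/(16n)$ gives $\Pi_n(\epsilon)\le C\log^{7/2}(nK)\sqrt{d_k/n}$. The following lower bounds hold for each class individually.

\begin{theorem}\label{thm:lower}
Let $\epsilon$ and $k$ be as in Theorem~\ref{thm:upper}. For every class $\cH$, allowing infinite dimensions,
\begin{enumerate}
\item[(a)] $\Pi_n(0)\ge c\min\{1,\sqrt{d_\infty/n}\}$;
\item[(b)] $\Pi_n(\epsilon)\ge c\min\{1,\sqrt{d_k^\circ/n}\}$;
\item[(c)] $\Pi_n(\epsilon)\ge c\min\{1,d_k/n\}$.
\end{enumerate}
These bounds hold even if $\mu=P_X$.
\end{theorem}

By part (a), uniform conditional coverage is attainable with vanishing worst-case error if and only if $d_\infty<\infty$. Its price is then $\sqrt{d_\infty/n}$, up to logarithmic factors. Part (b) settles the rate for every $\epsilon$ in this range when the outcome is binary. Part (c) shows that, for every class, the sample size needed for a small fixed error is $d_k$, up to logarithmic factors. When $K\ge3$, $\epsilon>0$ and $d_k^\circ$ is much smaller than $d_k$, our bounds do not determine the full rate.

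\subsection{Comparing model classes}

\begin{example}[Strata and candidate lists]
If $\cH$ contains all functions of $G$ patient strata, then $d_k=G$ for all $k$. If $\cH$ is a list of $M$ candidate models, counting maxima gives $d_k\le\min\{M,k\log_2M\}$.
\end{example}

\begin{example}[Selective classification]
Let $K=2$ and $\tau=1/2$, so that $h^*$ is a Bayes classifier. A set shattered by $\cH_\infty$ is a star set in the sense of \cite{hy}. Hence $d_\infty$ is at most the star number $\mathfrak s$. Apply Theorem~\ref{thm:upper} with $\epsilon=0$ to both orderings of the labels, and abstain when the two bounds differ. If $\cH$ contains a classifier that is Bayes optimal at every input, then with high probability every accepted prediction agrees with it.

If the conditional probabilities stay $\gamma$ away from $1/2$, a fixed abstention rate requires about $\mathfrak s/\gamma^2$ observations at most. Bounding the disagreement coefficient by $\mathfrak s$ gives about $\mathfrak s\,d_1/\gamma^2$.
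\end{example}

\begin{example}[Linear models and neural networks]\label{ex:linear}
By \eqref{eq:union}, any class of finite pseudo-dimension, such as a fixed ReLU architecture with rounded output, has
\begin{equation}\label{eq:generic}
\Pi_n(\epsilon)\le C\log^4(nK)\sqrt{d_1/(n\epsilon)}.
\end{equation}
Let $\cH_{\rm lin}$ consist of the functions $\lceil\theta^\top x\rceil$ on $\mathbb R^p$, clipped to $[K]$, where $\theta\in\mathbb Q^p$ and $p\ge2$. Then $d_1\le p$.

Split the coordinates into $\lfloor p/2\rfloor$ planes and put finitely many unit vectors in each. Independently in each plane, $\theta$ can give the value $2$ to any one of these vectors, or to none, and the value $1$ to the rest. Hence $d_k^\circ\ge k\lfloor p/2\rfloor$, and \eqref{eq:generic} is sharp up to logarithmic factors when $p\le n\epsilon$.

In particular $d_\infty=\infty$. Without conditions on the noise or the design, even a correct linear model in two covariates does not permit uniform coverage with vanishing worst-case error. Exempting any fixed positive volume restores the root-$n$ rate, up to logarithmic factors.
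\end{example}

\subsection{Constructing the estimator}

The estimator is built on a confidence set whose members remain accurate when combined by maxima.

\begin{proposition}\label{prop:set}
Let $k\in\mathbb N\cup\{\infty\}$, $d_k<\infty$ and $0<\delta\le1/16$. There is a randomized, data-dependent set $V\subseteq\cH$ with the following property. For every well-specified $P$, with probability at least $1-\delta$, we have $h^*\in V$, and every finite maximum $f$ of at most $k$ members of $V$ satisfies
\[
e(f)\le C\log^{7/2}(nK/\delta)\sqrt{d_k/n}.
\]
\end{proposition}

For an ordinary confidence ball, adding the errors of $k$ members gives only $k\sqrt{d_1/n}$. We instead double the number of members that can be combined, using a fresh batch of data each time. Each doubling has two steps, and it increases the error only additively.

The \textbf{list step} uses only the covariates of the batch. It discards the pairs $(x,y)$ lying below a maximum of about $s$ current candidates. What remains of the truth can be described with about $d_k/s$ bits. The lemma is a randomized variant, for $s$-fold unions, of the decomposition in \cite{bg}, and its entropy argument follows \cite{gilmer}.

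\begin{lemma}\label{lem:list}
Let $\mathcal C$ be a nonempty family of subsets of $[N]$, $N\ge2$, with at most $e^D$ distinct unions of $s$ members, repetitions allowed. There is a random pair $(W,\cL)$ such that:
\begin{itemize}
\item $W$ is a union of at most $\lceil4s\log N\rceil$ members of $\mathcal C$;
\item $\cL\subseteq\mathcal C$ and $\log|\cL|\le2+4(1+\log N)D/s$;
\item each fixed $A\in\mathcal C$ agrees outside $W$ with some member of $\cL$ with probability at least $1/2$.
\end{itemize}
\end{lemma}

The \textbf{screening step} uses the outcomes of the batch to remove list members that overcover. It runs an online quantile forecaster at a slightly inflated level. The forecaster adapts the balancing idea of multivalid prediction \cite{gupta} and the multiplicative update of \cite{cms}. Below, $\vee$ denotes the coordinatewise maximum.

\begin{lemma}\label{lem:screen}
Let $Y_1,\dots,Y_m\in[K]$ be independent with distribution functions $F_i$, and define $o_i,u_i$ as before. Suppose $h^*\in[K]^m$ has $o_i(h_i^*)=u_i(h_i^*)=0$ for all $i$. Fix $W\in[K]^m$ and a set $\cL\subseteq[K]^m$ of vectors $g\ge W$ that contains $g^*=h^*\vee W$. Let $r\ge1$, $\delta'\in(0,1)$ and $L=\log(2|\cL|/\delta')$.

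From the outcomes one can compute a subset $\cL'\subseteq\cL$ such that, with probability at least $1-3\delta'$, we have $g^*\in\cL'$, and every maximum $f$ of at most $r$ members of $\cL'$ satisfies
\[
\frac1m\sum_i o_i(f_i)\le\frac1m\sum_i o_i(W_i)+28\sqrt{rL/m}.
\]
\end{lemma}

Up to logarithmic factors, we apply these lemmas with $r$ of order $s$ and $L$ of order $d_k/s$. The product $rL$ is therefore of order $d_k$ at every stage.

Finally, the \textbf{ensembling step} turns $V$ into an SPS model. If $\epsilon=0$, we take the maximum over all of $V$. Otherwise we choose a distribution over $k$-fold maxima that no member of $V$ exceeds on much of $\mu$, and report its pointwise median. Such a distribution is known as a stable lottery in committee selection \cite{cheng}. This is the only step that uses $\mu$.

\section{Comparing joint and separate training}\label{sec:separate}

In the procedure above, the reference measure can change the reported sets. Call a procedure \emph{separately trained} if it first fits a threshold function $\hat f$ without access to $\mu$, and then chooses $\hat q(x)\in\{\hat f(x),\infty\}$. The second stage may use $\mu$ and all the labeled data. Both stages may know $\epsilon$ and $P_X$. This covers any prediction model fitted without $\mu$ and followed by any outlier detector.

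\begin{theorem}\label{thm:separate}
Let $\cH=\cH_{\rm lin}$ with $p\ge2$ and $K\ge3$, and let $0<\epsilon\le1/16$. Every separately trained $(\epsilon,1/16)$-valid procedure has
\[
\sup_{P,\mu}\E\,e(\hat q)\ge c\min\Big\{1,\Big(\frac{p}{n\epsilon}\Big)^{1/3}\Big\},
\]
where $P$ ranges over well-specified distributions.
\end{theorem}

To reach a small coverage error $\Delta$, separate training thus needs at least order $p/(\epsilon\Delta^3)$ observations. By \eqref{eq:generic}, about $p/(\epsilon\Delta^2)$ suffice without this restriction. Where $\mu$ is concentrated, the fitted set may need only a slight enlargement. A detector cannot enlarge it and must pay the full cost of abstaining.

\section{Discussion}

Under a correctly specified quantile model, the price of uniform conditional coverage is determined, up to logarithmic factors, by a single combinatorial dimension. That dimension is infinite even for linear models, which gives a statistical reason to use a volume criterion. Theorem~\ref{thm:separate} supports the recommendation in \cite{feng} that such a criterion should act on the prediction function as well as the decision function. We have not analyzed their penalized estimator itself.

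The results have several limitations. The guarantee outside the training population relies on the class containing a function that is valid there, and the training data cannot verify this. Our estimator enumerates restrictions of the class and solves large games, and its logarithmic factors are not optimized. An efficient version remains open, as does the exact rate for general classes when $K\ge3$ and $\epsilon>0$.

\appendix
\section{Upper bounds}

We use the minimax theorem for finite games and three standard facts (see, e.g., \cite{vw}).
\begin{itemize}
\item[(F1)] A family of VC dimension $d$ has at most $(N+1)^d$ traces on $N$ points.
\item[(F2)] A family of finite VC dimension is totally bounded in $L_1$ of every probability measure.
\item[(F3)] Suppose a countable class of $[-1,1]$-valued functions has at most $e^D$ restrictions to any $m$ points. Then, with probability at least $1-\delta'$, all its means over $m$ iid observations are within $C\sqrt{\{D+\log(2/\delta')\}/m}$ of their expectations. This follows from symmetrization and the bounded differences inequality.
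\end{itemize}

\begin{proof}[Proof for Lemma~\ref{lem:list}]
By the minimax theorem, it suffices to fix a distribution $\nu$ on $\mathcal C$ and find one pair $(W,\cL)$ that works for $A\sim\nu$ with probability at least $1/2$.

Call $i\in[N]$ heavy if $\Pr(i\in A)>1/(4s)$. A union of $\lceil4s\log N\rceil$ independent draws misses a given heavy element with probability less than $1/N$. So some such union $W$ contains every heavy element. Fix it and put $B=A\setminus W$.

Let $B_1,\dots,B_s$ be independent copies of $B$, and define
\[
p_{ij}=\Pr(i\in B_j\mid B_j\cap[i-1]),\qquad \pi_i=1-\prod_j(1-p_{ij}).
\]
For each $i$, the $p_{ij}$ are iid with mean at most $1/(4s)$. Write $H$ for entropy and $\mathsf h$ for the binary entropy function. The union $\bigcup_jB_j$ takes at most $e^D$ values. Apply the chain rule to it, and condition further on the past of every copy. Since $\mathsf h(\pi)\ge2\pi(1-\pi)$,
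\[
D\ge H\Big(\bigcup_jB_j\Big)\ge\sum_i\E\,\mathsf h(\pi_i)\ge2\sum_i\E\,\pi_i(1-\pi_i).
\]
Now $\pi_i\ge\sum_jp_{ij}\prod_{l\ne j}(1-p_{il})$, so independence gives
\[
\E\,\pi_i(1-\pi_i)\ge s\,\E[p_{i1}(1-p_{i1})]\,\big\{\E(1-p_{i1})^2\big\}^{s-1}\ge\frac s2\,\E[p_{i1}(1-p_{i1})].
\]
The last step uses $\E(1-p_{i1})^2\ge1-1/(2s)$. Hence $\sum_i\E[p_{i1}(1-p_{i1})]\le D/s$.

For $v\le1/2$ we have $-v\log v\le v\log N+1/N$ and $-(1-v)\log(1-v)\le v$. By symmetry, $\mathsf h(v)\le2(1+\log N)v(1-v)+1/N$ on $[0,1]$. Therefore
\[
H(B)=\sum_i\E\,\mathsf h(p_{i1})\le H_0:=1+2(1+\log N)D/s .
\]
By Markov's inequality, the values of $B$ with probability at least $e^{-2H_0}$ have total probability at least $1/2$. There are at most $e^{2H_0}$ of them. Let $\cL$ contain one member of $\mathcal C$ for each.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:screen}]
Put $\lambda=\sqrt{rL/m}$. If $\lambda>\alpha$, take $\cL'=\cL$, which suffices because $o_i\le\alpha$. Otherwise put $\tau'=\tau+\lambda\le1$ and $\eta=\lambda/4$. We will use the following facts about $g^*$: we have $F_i(g_i^*)\ge\tau$ for all $i$, and $F_i(g_i^*-1)\le\tau$ whenever $g_i^*>W_i$.

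\emph{The forecaster.} Give each $g\in\cL$ two weights $a_g,b_g$, both initially $1$. At step $i$, write $a(>t)=\sum_ga_g\one\{g_i>t\}$, and similarly for other comparisons and for $b$. Let $U_i$ be the smallest $t\in[K]$ with $b(\le t)\ge a(>t)$. It depends only on $Y_1,\dots,Y_{i-1}$.

Put $A=a(>U_i)$ and $B=b(<U_i)$. The choice of $U_i$ gives $A-B\le b(=U_i)$ and $B-A<a(=U_i)$. So some $g$ has $g_i=U_i$, and hence $U_i\ge W_i$. Also
\[
\phi_a=(B-A)^+/a(=U_i),\qquad \phi_b=(A-B)^+/b(=U_i)
\]
lie in $[0,1]$. After observing $Y_i$, multiply $a_g$ by $1+\eta G^a_{ig}$ and $b_g$ by $1+\eta G^b_{ig}$, where
\begin{align*}
G^a_{ig}&=\one\{g_i>U_i\}(\tau'-\one\{Y_i\le U_i\})+\phi_a\one\{g_i=U_i\}(\tau'-\one\{Y_i<U_i\}),\\
G^b_{ig}&=\one\{g_i<U_i\}(\one\{Y_i<U_i\}-\tau')+\phi_b\one\{g_i=U_i\}(\one\{Y_i\le U_i\}-\tau').
\end{align*}
These gains lie in $[-1,1]$, so all weights stay positive. Direct calculation gives
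\[
\sum_g(a_gG^a_{ig}+b_gG^b_{ig})=-\min(A,B)\,\one\{Y_i=U_i\}\le0 .
\]
Thus no weight ever exceeds $2|\cL|$.

\emph{Accuracy of the forecasts.} Let $G_i$ be either sequence of gains for $g^*$, and let $\E_i$ condition on $Y_1,\dots,Y_{i-1}$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, the product
\[
\prod_i(1+\eta G_i)^{-1}\exp(\eta\E_iG_i-2\eta^2\E_iG_i^2)
\]
has mean at most $1$. By Markov's inequality and the bound on the weights, with probability at least $1-2\delta'$ both sequences satisfy
\begin{equation}\label{eq:drift}
\sum_i\Big(\E_iG_i-\frac\lambda2\E_iG_i^2\Big)\le\frac{4L}\lambda .
\end{equation}

Consider $G^a$. If $g_i^*>U_i$, then $g_i^*>W_i$, so $F_i(U_i)\le\tau$. The summand in \eqref{eq:drift} is then at least $u_i(U_i)+\lambda/2$. If $g_i^*=U_i$ and $\phi_a>0$, then $B>0$, so again $g_i^*>W_i$. The summand is then at least $\phi_a\lambda-\phi_a^2\lambda/2\ge0$. In the remaining cases it is zero. Moreover $u_i(U_i)=0$ whenever $g_i^*\le U_i$. Writing $n_g=\#\{i:g_i>U_i\}$, we obtain
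\begin{equation}\label{eq:under}
\sum_iu_i(U_i)+\frac\lambda2n_{g^*}\le\frac{4L}\lambda .
\end{equation}

For $G^b$, the inequality $F_i(g_i^*)\ge\tau$ shows that each summand is at least $o_i(U_i)\one\{g_i^*<U_i\}-3\lambda/2$. If $g_i^*\ge U_i$, then $o_i(U_i)\le o_i(g_i^*)=o_i(W_i)$. Hence
\begin{equation}\label{eq:over}
\sum_io_i(U_i)\le\sum_io_i(W_i)+\frac32m\lambda+\frac{4L}\lambda .
\end{equation}

\emph{Screening.} Define
\[
T(g)=\sum_{i:g_i>U_i}(\one\{Y_i<g_i\}-\tau+\lambda),\qquad \cL'=\{g\in\cL:T(g)\le17L/\lambda\}.
\]
Write $T(g)=M(g)+\lambda n_g+S(g)$, where $S(g)=\sum_{i:g_i>U_i}\{F_i(g_i-1)-\tau\}$. Then $M(g)$ is a martingale sum of centered indicators. By Hoeffding's lemma, $\exp\{\pm8\lambda M(g)-8\lambda^2n_g\}$ has mean at most $1$. So, with probability at least $1-\delta'$,
\[
|M(g)|\le\lambda n_g+L/(8\lambda)\quad\text{for all }g\in\cL .
\]
Since $S(g^*)\le0$, inequality \eqref{eq:under} gives $T(g^*)\le2\lambda n_{g^*}+L/(8\lambda)\le17L/\lambda$. Thus $g^*\in\cL'$.

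Conversely, each $g\in\cL'$ has $S(g)\le18L/\lambda$. When $g_i>U_i$, we have $o_i(g_i)\le F_i(g_i-1)-\tau+u_i(U_i)$. By \eqref{eq:under},
\[
\sum_{i:g_i>U_i}o_i(g_i)\le22L/\lambda .
\]
If $f$ is the maximum of $g^1,\dots,g^r\in\cL'$, then $o_i(f_i)\le o_i(U_i)+\sum_jo_i(g^j_i)\one\{g^j_i>U_i\}$. Summing and using \eqref{eq:over}, the excess over $\sum_io_i(W_i)$ is at most $\frac32m\lambda+26rL/\lambda\le28m\lambda$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:set}]
Put $\ell=\log(nK/\delta)$. If $n<d_k\ell^7$, take $V=\cH$. Otherwise define
\begin{gather*}
k_0=\min\{k,d_k+1\},\quad J=\lfloor\log_2k_0\rfloor,\quad m=\lfloor n/(J+1)\rfloor,\quad N=mK,\\
\delta'=\delta/\{6(J+1)\},\quad t=\lceil\log_2(1/\delta')\rceil,\quad R=t\lceil4\log N\rceil,\quad r_j=R\,2^{j+1}.
\end{gather*}
Then $J+1\le C\ell$ and $R\le C\ell^2$. Form disjoint batches $0,\dots,J$ of size $m$. On a batch, identify each function with its vector of values and with its subgraph in $[m]\times[K]$.

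\emph{Construction.} Start with $V_{-1}=\cH$. At stage $0$, let $W_0\equiv1$, and let $\cL_0$ contain all restrictions of $\cH$ to batch $0$.

At stage $j\ge1$, apply Lemma~\ref{lem:list} to the restrictions of $V_{j-1}$ to batch $j$, with $s=2^j\le k$. By (F1) we may take $D=d_k\log(N+1)$. Draw $t$ independent pairs from the lemma. Let $W_j$ be the maximum of all members of $V_{j-1}$ used in their first components. There are at most $R2^j=r_{j-1}$ such members. Let $\cL_j$ consist of the vectors $g\vee W_j$, with $g$ in any of the $t$ lists.

At each stage, apply Lemma~\ref{lem:screen} to $\cL_j$ with $r=r_j$. Let $V_j$ consist of those $h\in V_{j-1}$ for which $h\vee W_j$, restricted to batch $j$, lies in $\cL_j'$. Stop and return the empty set if some $V_j$ is empty.

Suppose $h^*\in V_{j-1}$. Then $h^*\vee W_j\in\cL_j$, except with probability $2^{-t}\le\delta'$. Neither $W_j$ nor $\cL_j$ uses the outcomes of batch $j$. So Lemma~\ref{lem:screen} applies conditionally on earlier batches, the current covariates and the auxiliary randomness. Except with probability $4(J+1)\delta'$, its conclusion holds at every stage and $h^*\in V_J$.

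\emph{Overcoverage.} Since $2^j\le2d_k$, we have $L_j:=\log(2|\cL_j|/\delta')\le C\ell^2d_k/2^j$ for all $j$. Hence $r_jL_j\le C\ell^4d_k$.

Each member of $\cH_{\max\{k,r_J\}}$ is a maximum of at most $2R$ members of $\cH_k$. This class therefore has at most $(N+1)^{2Rd_k}$ restrictions to $m$ points. Apply (F3) to the functions $x\mapsto o_x(f(x))$ with $f$ in this class. Except with probability $(J+1)\delta'$, all their batch means are within $\zeta=C\sqrt{\ell^3d_k/m}$ of their expectations.

Let $O_j$ be the supremum of $\int o_x(f(x))\,dP_X$ over maxima $f$ of at most $r_j$ members of $V_j$, and let $O_{-1}=0$. For $j\ge1$, the function $W_j$ is one of the maxima defining $O_{j-1}$. The function $W_0$ has no overcoverage. Lemma~\ref{lem:screen} therefore gives
\[
O_j\le O_{j-1}+2\zeta+28\sqrt{r_jL_j/m}.
\]
Summing over $j$ yields $O_J\le C(J+1)\sqrt{\ell^4d_k/m}\le C\ell^{7/2}\sqrt{d_k/n}$.

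Now let $f$ be a finite maximum of at most $k$ members of $V_J$. Choose a smallest nonempty subfamily with the same maximum on batch $J$, and let $r$ be its size. If $r\ge2$, the subgraph of each member contains a pair that lies in none of the others. Any $r-1$ of these pairs are shattered by $\cH_r$, with the remaining member supplying the empty trace. Thus $r\le k_0\le r_J$. It follows that $\int o_x(f(x))\,dP_X\le O_J+2\zeta$.

\emph{Undercoverage.} For $h,h'\in\cH$, put
\[
\psi_{h,h'}(x,y)=(\tau-\one\{y\le h(x)\})\,\one\{h(x)<h'(x)\}.
\]
By (F1) and (F3), except with probability $\delta'$, all full-sample means of these functions are within $\zeta'=C\sqrt{\ell d_1/n}$ of their expectations. Let $V$ consist of those $h\in V_J$ whose sample means are at most $\zeta'$ for all $h'$.

Since $\E\psi_{h^*,h'}\le0$, we have $h^*\in V$. For $h\in V$, we have $\int u_x(h(x))\,dP_X=\E\psi_{h,h^*}\le2\zeta'$. Taking maxima cannot increase undercoverage. The failure probabilities sum to at most $\delta$.
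\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
Take $V$ from Proposition~\ref{prop:set}, and abstain everywhere if it is empty. Work on the event in that proposition, which does not involve $\mu$.

If $\epsilon=0$, put $\hat q(x)=\max_{h\in V}h(x)$, so that $\hat q\ge h^*$ everywhere. Since $V$ is countable, $\hat q$ is a pointwise limit of finite maxima. Bounded convergence gives the bound on $e(\hat q)$.

If $\epsilon>0$, apply (F2) to the subgraphs under the product of $\mu$ and the uniform law on $[K]$. This gives a finite $V'\subseteq V$ such that each $h\in V$ agrees with a member of $V'$ outside a set of $\mu$-measure at most $\epsilon/2$.

Let $h_0,\dots,h_k$ be iid from any distribution on $V'$. By exchangeability, $\Pr\{h_0(x)>\max_{j\ge1}h_j(x)\}\le1/(k+1)$ at every $x$. The minimax theorem then gives a random maximum $f$ of $k$ members of $V'$ such that
\[
\E_f\,\mu\{h>f\}\le1/(k+1)\quad\text{for every }h\in V'.
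\]
Let $\hat q(x)$ be the smallest median of $f(x)$. Both $\{f(x)\le\hat q(x)\}$ and $\{f(x)\ge\hat q(x)\}$ have probability at least $1/2$. Hence
\[
\mu\{h^*>\hat q\}\le\epsilon/2+2/(k+1)\le\epsilon .
\]
Since $o_x$ is nondecreasing and $u_x$ is nonincreasing, we also have $e(\hat q)\le2\E_f\,e(f)$. Proposition~\ref{prop:set} bounds the right side.
\end{proof}

\section{Lower bounds}

In each construction, $P_X$ is uniform on finitely many points. At all other inputs, the conditional law has mass $\tau$ at $1$ and mass $\alpha$ at $K$. Every value in $[K]$ is a $\tau$-quantile of this law.

We use one testing bound. Suppose a law $Q$ has mass at least $\tau$ at $1$ and at least $\alpha/2$ at $K$. Let $Q'$ be obtained by moving mass at most $2\Delta$ from $1$ to $K$. Then
\[
\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le8\Delta^2/(\tau\alpha).
\]
By Pinsker's inequality, making this change at one of $N$ equally likely inputs changes the law of the sample by at most $1/4$ in total variation, provided
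\begin{equation}\label{eq:delta}
\Delta=\frac{\tau\alpha}8\min\{1,\sqrt{N/n}\}.
\end{equation}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Put $k'=\lfloor1/(16\epsilon)\rfloor$, with $k'=\infty$ if $\epsilon=0$. By \eqref{eq:union}, it suffices to prove the bounds with $k'$ in place of $k$.

Let $(x_i,y_i)_{i\le N}$ be shattered by the subgraphs of $\cH_{k'}$. For (a) and (c), take $N=\min\{n,d_{k'}\}$. For (b), take $N=\min\{n,d_{k'}^\circ\}$ and all $y_i=1$; there is nothing to prove if $N=0$. Shattering forces the $x_i$ to be distinct and $y_i<K$. Let $\mu=P_X$ be uniform on the $x_i$, and put $S=\{i:\hat q(x_i)>y_i\}$.

Let $Q_i(v,w)$ place masses $v$, $w$ and $1-v-w$ at $1$, $y_i$ and $K$, adding the first two if $y_i=1$. We use two observations.
\begin{itemize}
\item Under $Q_i(\tau,\Delta)$, every $t\le y_i$ is a $\tau$-quantile, and every $t>y_i$ has overcoverage at least $\Delta$.
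\item Suppose $v+w=\tau$ and $v>0$. \emph{Perturb} $Q_i(v,w)$ by moving a small mass $\kappa>0$ from $1$ to $y_i+1$. Then every $t\le y_i$ has coverage below $\tau$, and every $t$ with $y_i<t\le K$ is a $\tau$-quantile.
\end{itemize}

\emph{Part (a).} Choose $\Delta$ by \eqref{eq:delta}. Let $P_0$ use $Q_i(\tau,\Delta)$ at every $x_i$. Let $P_i$ differ from $P_0$ only by using the perturbed $Q_i(\tau-\Delta,\Delta)$ at $x_i$. A union with empty or singleton trace has a member with that same trace. So all these distributions are well specified.

Validity gives $\Pr_{P_i}(i\in S)\ge15/16$. Letting $\kappa\downarrow0$ and applying the testing bound gives $\Pr_{P_0}(i\in S)\ge1/2$. Hence $\E_{P_0}e(\hat q)\ge\Delta/2$.

\emph{Parts (b) and (c).} For $A\subseteq[N]$, let $P_A$ use $Q_i(\tau,0)$ for $i\in A$ and $Q_i(\tau,\Delta)$ otherwise. In (b), choose $\Delta$ by \eqref{eq:delta}. In (c), choose $\Delta=\alpha N/(4n)$. Changing one element of $A$ changes the law of the sample by at most $1/4$. This follows from the testing bound in (b), and from the coupling bound $n\Delta/N$ in (c).

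By shattering, $A=A_1\cup\dots\cup A_r$ for some finite $r\le k'$, where $A_j=\{i:h_j(x_i)>y_i\}$ and $h_j\in\cH$. The distribution $P_A$ is well specified by each $h_j$. It remains well specified by $h_j$ if we perturb the laws at all $i\in A_j$. Applying \eqref{eq:valid} and letting $\kappa\downarrow0$ gives
\[
\Pr\nolimits_{P_A}(|A_j\setminus S|\le\epsilon N)\ge15/16 .
\]
Partition $A$ into sets $A_j'\subseteq A_j$. Then $\E_{P_A}|A_j'\setminus S|\le\epsilon N+|A_j'|/16$. Summing over $j$ gives $\E_{P_A}|A\setminus S|\le N/8$.

Now draw $A$ uniformly. On average over $i$, we have $\Pr(i\notin S\mid i\in A)\le1/4$, and therefore $\Pr(i\in S\mid i\notin A)\ge1/2$. It follows that $\E\,e(\hat q)\ge\Delta/4$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:separate}]
Put
\[
b=\lfloor p/2\rfloor,\quad N_2=\lfloor1/(16\epsilon)\rfloor,\quad \beta=bN_2/n,\quad N_1=\lceil\beta^{-1/3}\rceil,\quad N=bN_1N_2,
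\]
and choose $\Delta$ by \eqref{eq:delta}. In each of $b$ coordinate planes, place $N_1N_2$ distinct unit vectors, indexed by $N_1$ rows and $N_2$ columns. Let $P_X$ be uniform on all $N$ vectors.

Independently for each plane $l$, draw a uniform vector $\sigma_l$ from that plane and a fair bit $z_l$. Let $\mu$ be uniform on the union of the $b$ rows containing the $\sigma_l$. If $z_l=1$, the conditional law at $\sigma_l$ has masses $(\tau-\Delta,\Delta,\alpha)$ at $(1,2,K)$. At every other vector the masses are $(\tau+\Delta,\Delta,\alpha-2\Delta)$. The values $2$ and $1$, respectively, are $\tau$-quantiles of these laws. So each resulting distribution is well specified, by Example~\ref{ex:linear}.

Coverage fails at $\sigma_l$ if $z_l=1$ and $\hat q(\sigma_l)=1$. By validity, the fraction of planes in which this happens is at most $N_2\epsilon\le1/16$ with probability at least $15/16$. Its mean is thus at most $1/8$. On average over $l$, we have $\Pr\{\hat q(\sigma_l)=1\mid z_l=1\}\le1/4$. Changing $z_l$ leaves $\mu$ unchanged, so the testing bound gives
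\[
\frac1b\sum_l\Pr\{\hat q(\sigma_l)>1\mid z_l=0\}\ge\frac12 .
\]
The event $\hat q(\sigma_l)>1$ requires $\hat f(\sigma_l)>1$ or $\hat q(\sigma_l)=\infty$. One of these two events therefore has average conditional probability at least $1/4$.

Suppose it is the first. Given $z_l=0$, the data are independent of $\sigma_l$. So is $\hat f$, because it does not use $\mu$. The conditional probability is then the expected fraction of plane $l$ on which $\hat f>1$. Each such vector has overcoverage at least $\Delta$, whether or not it is accepted. Hence $\E\,e(\hat q)\ge\Delta/8$.

Suppose it is the second. Given $z_l=0$ and the row of $\sigma_l$, the model $\hat q$ is independent of the column of $\sigma_l$. The conditional probability is then the expected fraction of that row on which $\hat q$ abstains. Each abstention costs $\alpha$, so $\E\,e(\hat q)\ge\alpha/(8N_1)$.

Both $\Delta$ and $1/N_1$ are at least $c\min\{1,\beta^{1/3}\}$, and $\beta\ge cp/(n\epsilon)$. The supremum over $(P,\mu)$ is at least the average over our random choice, which proves the theorem.
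\end{proof}

\end{document}
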